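\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Mp}{\mathcal{M}_p}
\allowdisplaybreaks

\title{\bf How Many Noisy Votes Does\\the Method of Equal Shares Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that approval votes are copies of a ground truth committee in which each of the $m$ alternatives is misreported independently, with a fixed probability in $(0,1/2)$. Many multiwinner rules recover the committee from sufficiently many such votes. We show that two prominent proportional rules need very different numbers of votes to do so. For a large committee size $k$, for $2k\le m\le 2^k$, and for a fixed confidence level, proportional approval voting needs $\Theta(\log m)$ votes. The Method of Equal Shares, with a fixed tie-breaking order and completed by approval scores, needs $\Theta(\sqrt{k/\log k}\cdot\log m)$ votes. The lower bound holds for every completion that only adds alternatives. We also place the method in the robustness hierarchy of Caragiannis, Kaklamanis, Karanikolas, and Krimpas. It is robust against all similarity metrics but, for $k\ge6$, not against all natural ones.
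\end{abstract}

\section{Introduction}
A voting rule can be judged by how fairly it treats the voters, or by how reliably it finds a correct answer that the voters perceive imperfectly. In approval-based multiwinner voting, the first criterion has singled out proportional approval voting (PAV) and the Method of Equal Shares (MES). Both satisfy extended justified representation \citep{ABC17,PS20}. We compare them under the second criterion.

We use the framework of \citet{CKKK20}, in which a noise model turns a ground truth committee into random approval votes. They prove that every non-trivial approval-based counting choice (ABCC) rule recovers the ground truth in the limit whenever the noise is monotonic in a \emph{similarity} metric. For rules such as approval voting (AV) and PAV, the guarantee extends to all \emph{natural} metrics. They propose two continuations: to evaluate rules outside the ABCC class, and to study sample complexity under concrete models such as their model $\Mp$ of independent errors.

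We pursue both for MES, which is not an ABCC rule. The guarantee for similarity metrics extends to MES, while the guarantee for natural metrics does not (Section~\ref{sec:limit}). Our main result concerns exact recovery of a committee of $k$ out of $m$ alternatives under $\Mp$. Fix the noise rate and the confidence level, and let $k$ be large and $2k\le m\le2^k$. Then AV and PAV need $\Theta(\log m)$ votes (Section~\ref{sec:pav}). In contrast, MES with a fixed tie-breaking order and completion by approval scores needs
\[
\Theta\left(\sqrt{k/\log k}\cdot\log m\right)
\]
votes (Section~\ref{sec:main}). With fewer votes, it elects a wrong alternative before the completion begins. So, among rules that are equally good in the limit under $\Mp$, one can be polynomially slower than another, and extended justified representation is not the reason.

The reason lies in the budgets that MES gives to the voters. The number of correct alternatives that a voter approves fluctuates by about $\sqrt k$, and the voters who miss the most save the most money. We show that, when a constant number of seats remain, the voters who can still pay in full form a fraction $\Theta(\sqrt{\log k/k})$ of the electorate. This small group must have $\Omega(\log m)$ members to tell correct alternatives from wrong ones. The difficulty in the proof is that prices, budgets, and the order of election all depend on the same votes. Section~\ref{sec:open} lists open problems.

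\subsection{Further related work}
The closest result is due to \citet{HIEX26}. In a model of participatory budgeting with noisy signals of quality, they show that, for unit costs and under a dominance assumption on the signals, AV, PAV, Phragm\'en's rule, and completed MES all become optimal as the number of voters tends to infinity. Convergence of MES under independent errors should be credited to them. We determine how the necessary number of votes grows with $k$ and $m$; we know of no earlier separation of MES from PAV in this respect.

\citet{RE23} show that MES is not a maximum likelihood estimator for any noise model. \citet{ALY22} design estimators for a generalization of $\Mp$, and \citet{X25} analyzes Thiele rules under independent approvals. \citet{K26} bounds the number of sampled ballots needed to find some committee that is proportional for a population, a task with no ground truth. Sample complexity for ground truth rankings is studied by \citet{CPS16} and, with approval votes, by \citet{CM17}.

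\section{Preliminaries}
There are $m$ alternatives, and a committee consists of $k<m$ of them. A profile consists of approval votes $S_1,\dots,S_n$. The \emph{column} of an alternative $c$ is the vector $\xi_c\in\{0,1\}^n$ with $\xi_{ic}=1$ if and only if $c\in S_i$. For $x\in\mathbb R^n$, we write $\av x=\frac1n\sum_i x_i$. Operations on vectors are coordinatewise. We call $\av{\xi_c}$ the \emph{score} of $c$.

\subsection{Voting rules}
AV selects the committees $W$ that maximize $\sum_i|S_i\cap W|$. PAV selects those that maximize $\sum_i\sum_{t=1}^{|S_i\cap W|}1/t$.

MES \citep{PS20} gives each voter a budget of $k$ and charges $n$ for each alternative. When the vector of budgets is $b$, an unelected alternative $c$ \emph{raises} $\av{\xi_c\min(\rho,b)}$ at $\rho\ge0$. Its \emph{price} is the least $\rho$ at which it raises $1$, and is infinite if there is no such $\rho$. Each round elects an alternative of lowest finite price $\rho$, with ties broken by a fixed order, and each of its supporters $i$ pays $\min(\rho,b_i)$. The rounds end when no price is finite. The \emph{completion} then fills any empty seats with the unelected alternatives of highest score.

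\subsection{Noise models and their use in evaluating rules}
We follow \citet{CKKK20}. A noise model draws votes independently from a distribution $\Pr[\cdot|U]$, where the committee $U$ is the ground truth. We call the members of $U$ \emph{true} and the other alternatives \emph{false}. For a metric $d$ on sets of alternatives, the model is \emph{$d$-monotonic} if $\Pr[S|U]>\Pr[S'|U]$ holds exactly when $d(U,S)<d(U,S')$. The metric is \emph{natural} if $|X|=|Y|$ and $|X\cap Z|>|Y\cap Z|$ imply $d(X,Z)\le d(Y,Z)$. It is a \emph{similarity} metric if they imply the strict inequality.

Let $p\in(1/2,1)$, $q=1-p$, and $\gamma=p-q$. In the model $\Mp$, all entries $\xi_{ic}$ are independent, with mean $p$ for true alternatives and $q$ for false ones. This model is monotonic in the set difference metric, which is a similarity metric.

\begin{definition}[sample complexity and robustness]
The \emph{sample complexity} of a rule under a noise model is the least $n_\varepsilon$ such that, for every $n\ge n_\varepsilon$ and every ground truth $U$, the rule returns only $U$ with probability at least $1-\varepsilon$. The rule is \emph{monotone robust} against $d$ if $n_\varepsilon$ is finite for all $\varepsilon>0$ and all $d$-monotonic models.
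\end{definition}

In Sections~\ref{sec:pav} and~\ref{sec:main}, the model is $\Mp$, the numbers $p$ and $\varepsilon\in(0,1/2)$ are fixed, $k$ is sufficiently large, and $2k\le m\le2^k$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $k\to\infty$, uniformly over the stated ranges of $m$ and $n$. We put
\[
\sigma=\sqrt{\frac k{\ln k}}\qquad\text{and}\qquad T=\left\lfloor\frac{\ln m}{2\ln(1/q)}\right\rfloor .
\]
Since $q^T\ge m^{-1/2}$, every fixed group of at most $T$ voters satisfies
\begin{equation}\label{eq:T}
\Pr[\text{no false alternative is approved by the whole group}]\le(1-m^{-1/2})^{m/2}\le e^{-\sqrt m/2}.
\end{equation}

\subsection{Tools}
The \emph{restricted run} is the execution of the rounds of MES in which only true alternatives may be elected. Its round $j$ elects $a_j$ at price $\rho_j$. In \emph{state} $j$, that is, after $j$ rounds, the budgets are $b^j$, and $\av{b^j}=k-j$. Prices never decrease, because budgets never increase. Also, $\rho_j$ is the largest payment in round $j$, so $\rho_j\le n$.

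The restricted run is \emph{undercut} if, in one of its states (possibly the last), a false alternative has a finite price that is lower than the price of every unelected true alternative. MES follows the restricted run until it elects a false alternative. Hence it elects a false alternative whenever the restricted run is undercut.

We use four classical facts. A sum of independent variables with ranges of lengths $d_i$ deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum d_i^2)$ \citep{H63}. For a martingale with increments of absolute value at most $d_i$, the bound is $2\exp(-t^2/(2\sum d_i^2))$ \citep{A67}. For independent bits, an increasing and a decreasing event are non-positively correlated \citep{H60}. Finally, a sum of $N$ numbers that are at least $1$, taken with independent uniform signs, lies in a given unit interval with probability $O(N^{-1/2})$ \citep{E45}.

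\section{Robustness of MES in the Limit}\label{sec:limit}
In this section, $k$ and $m$ are fixed and $n\to\infty$. The positive result adapts the bijection argument of \citet{CKKK20}.

\begin{theorem}
MES is monotone robust against every similarity metric.
\end{theorem}
\begin{proof}
Let $a$ be true and $c$ false. Pair each set $S$ that contains $a$ but not $c$ with $S'=(S\setminus\{a\})\cup\{c\}$. Then $\Pr[S|U]>\Pr[S'|U]$. So, with probability tending to $1$, the vote $S$ occurs more often than $S'$, for all choices of $a$, $c$, and $S$.

Suppose that MES has so far elected $W\subseteq U\setminus\{a\}$. The budget of voter $i$ is determined by $S_i\cap W$, so paired votes carry equal budgets. Some intersection with $W$ carries a positive budget, and some pair has this intersection. Thus $a$ raises strictly more than $c$ at every $\rho>0$, and $c$ is not elected next. As $a$ also has a higher score than $c$, the completion returns $U$.
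\end{proof}

Like the Chamberlin--Courant rule in \citet{CKKK20}, MES fails on the discrete metric, in which all distinct sets are at distance $1$. This metric is natural.

\begin{theorem}
For $k\ge6$, MES is not monotone robust against the discrete metric.
\end{theorem}
\begin{proof}
Let each voter be \emph{informed} with probability $1/5$. An informed voter reports $U$, and any other voter reports a uniformly random set. This model is monotonic in the discrete metric. By Chebyshev's inequality, there is a $K=K(k)$ such that the following hold with probability at least $1/2$ for large $n$. First, all true scores are at most $2/3$. Second, for all $X\subseteq W\subset U$ and $a\in U\setminus W$, the number of supporters of $a$ among the uninformed voters with $S_i\cap W=X$ is within $K\sqrt n$ of half their number. Condition on a set of informed voters and on true columns with these properties.

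In a state $j\le k-3$, an unelected true alternative raises at least $3/2-O(n^{-1/2})$ at $\rho=k$. So the restricted run reaches state $j=\lceil2k/3\rceil\le k-2$. All its prices are at least $3/2$, so the informed voters have no money in that state. Choose $\rho$ so that $w=\min(\rho,b^j)$ has $\av w=2-4k2^kK/\sqrt n$. At $\rho$, every unelected true alternative raises at most $\av w/2+k2^kK/\sqrt n<1$. The amount raised by a fixed false alternative is an average of independent bounded variables. It has mean $1-O(n^{-1/2})$ and variance $\av{w^2}/(4n)\ge1/(4n)$. By the central limit theorem, it exceeds $1$ with probability bounded away from zero. In that case the run is undercut.
\end{proof}

\section{AV and PAV Need Logarithmically Many Votes}\label{sec:pav}
The next theorem is the benchmark for our main result.

\begin{theorem}\label{thm:pav}
For fixed $p$ and $\varepsilon$, large $k$, and $2k\le m\le2^k$, both AV and PAV have sample complexity $\Theta(\log m)$ under $\Mp$.
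\end{theorem}
\begin{proof}
If $n\le T$, then by (\ref{eq:T}) w.h.p.\ some false alternative is approved by everybody. Swapping it into $U$ lowers neither objective, so $U$ is not the only winner.

Let $n\ge32\ln m/\gamma^2$. By Hoeffding's inequality, w.h.p.\ all true scores are at least $p-\gamma/4>1/2$ and all false scores are at most $q+\gamma/4<1/2$. This settles AV. For PAV, let $\omega_i=(k+1)/(|S_i\cap U|+1)$. By the concavity of the harmonic numbers, replacing $U$ by $W$ increases the term of voter $i$ by at most $(|S_i\cap W|-|S_i\cap U|)\,\omega_i/(k+1)$. It therefore suffices that $\av{\omega(\xi_a-\xi_c)}>0$ for all true $a$ and false $c$.

Except with probability $O(k^{-8})$, we have $\big||S_i\cap U|-pk\big|\le2\sqrt{k\ln k}$ and hence $\omega_i=(1+o(1))/p$. If $n\le k^4$, this holds w.h.p.\ for all voters, and the gap between the scores gives the claim. If $n>k^4$, note that the variables $\omega_i(\xi_{ia}-\xi_{ic})$ are independent, have absolute value at most $k+1$, and have mean $\gamma/p+o(1)$. Their average is non-positive with probability $e^{-\Omega(k^2)}$, and there are at most $k2^k$ pairs $(a,c)$.
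\end{proof}

\section{A Tight Bound for MES}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $p\in(1/2,1)$ and $\varepsilon\in(0,1/2)$, there are $\alpha,\beta>0$ such that the following hold under $\Mp$, for all sufficiently large $k$, all $2k\le m\le2^k$, and every tie-breaking order.
\begin{enumerate}
\item[a.] If $n\ge\beta\sqrt{k/\ln k}\,\ln m$, then, for every ground truth $U$, MES returns $U$ with probability at least $1-\varepsilon$.
\item[b.] If $n\le\alpha\sqrt{k/\ln k}\,\ln m$ and $U$ consists of the last $k$ alternatives in the tie-breaking order, then with probability at least $1-\varepsilon$ MES elects a false alternative before its completion. If also $n\ge\sqrt k$, this holds for every $U$.
\end{enumerate}
In particular, MES has sample complexity $\Theta(\sqrt{k/\log k}\,\log m)$.
\end{theorem}

Note that $\sqrt k=o(\sigma\ln m)$. For $n\ge\sqrt k$, the proof of part (b) finds a strictly cheaper false alternative, so the lower bound on the sample complexity does not rest on unfavorable ties.

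\subsection{Handling the dependence between rounds}
Our first lemma uses a standard leave-one-out argument.

\begin{lemma}\label{lem:fresh}
Let non-negative vectors $w^j$ be computed from $b^0,\dots,b^j$ by a fixed deterministic procedure. W.h.p., the following hold in every state $j$ of the restricted run, with $w=w^j$.
\begin{enumerate}
\item[a.] Every unelected true $a$ has $\av{\xi_aw}\ge p\av w-\sqrt{2\av{w^2}\ln k/n}$.
\item[b.] Every false $c$ has $\av{\xi_cw}\le q\av w+\sqrt{2\av{w^2}\ln m/n}$.
\item[c.] Some false $c$ has $\av{\xi_cw}\ge q\av w/2$.
\item[d.] Some false alternative is approved by the $\min(T,n)$ voters with the largest budgets (ties broken by index).
\end{enumerate}
\end{lemma}
\begin{proof}
The run in which only $U\setminus\{a\}$ may be elected, with the same initial budgets, is independent of $\xi_a$. It agrees with the restricted run for as long as $a$ is unelected. In each of its states, the inequality in (a) fails with probability at most $2k^{-4}$ by Hoeffding's inequality. There are at most $k^2$ pairs $(a,j)$.

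The false columns are independent of the whole restricted run. So (b) follows from Hoeffding's inequality and (d) from (\ref{eq:T}), with union bounds. Since $\av{\xi_cw}$ lies in $[0,\av w]$ and has mean $q\av w$, each false $c$ satisfies (c) with probability at least $q/2$. Thus (c) fails in a given state with probability at most $(1-q/2)^k$.
\end{proof}

Let $R_j=\{i:b_i^{j-1}\ge\rho_j\}$ be the set of voters who can pay in full in round $j$. Then $R_1\supseteq R_2\supseteq\cdots$. Let $p_j$ be the fraction of $R_j$ that approves $a_j$. Let $\mathcal F_j$ record the alternatives elected before round $j$, their columns, whether round $j$ takes place, and, if it does, $a_j$, $\rho_j$, and $p_j$. This information determines $b^0,\dots,b^{j-1}$ and $R_j$, and it grows with $j$.

\begin{lemma}\label{lem:exch}
If round $j$ takes place and $i\in R_j$, then $\Pr[\xi_{ia_j}=1\mid\mathcal F_j]=p_j$.
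\end{lemma}
\begin{proof}
Fix the value of $\mathcal F_j$, and permute the entries of the column of $a_j$ within $R_j$. For $s\le j$ and $\rho\le\rho_s$, every $i\in R_j$ has $\min(\rho,b_i^{s-1})=\rho$. So the amount that $a_j$ raises at $\rho$ from the budgets $b^{s-1}$ is unchanged. By induction on $s$, the first $j$ rounds elect the same alternatives at the same prices. The permutation thus preserves both $\mathcal F_j$ and the probability of the profile. Hence all voters of $R_j$ approve $a_j$ with the same conditional probability, which must be $p_j$.
\end{proof}

Put $L=\lceil k^{3/5}\rceil$, $\ell=k-L$, and $\bar\rho(r)=\sigma r^{-3/4}$. Call a round $s>\ell$ \emph{cheap} if it takes place and $\rho_s\le\bar\rho(k-s+1)$. For $j\ge\ell$, define
\[
M_i^j=\sum_{\substack{\ell<s\le j\\ s\text{ cheap},\ i\in R_s}}\rho_s\,(p_s-\xi_{ia_s}).
\]
By Lemma~\ref{lem:exch}, this is a martingale in $j$, also conditionally on $\mathcal F_{\ell+1}$. Since $\sum_{r'>r}\bar\rho(r')^2\le2\sigma^2/\sqrt r$, Azuma's inequality gives
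\begin{equation}\label{eq:azuma}
\Pr\left[|M_i^{k-r}|\ge y\sigma\mid\mathcal F_{\ell+1}\right]\le2e^{-y^2\sqrt r/4}\qquad(1\le r\le L,\ y>0).
\end{equation}

These martingales describe the budgets. Suppose that $R_\ell$ contains all voters and that rounds $\ell+1,\dots,j$ are cheap. Write $v=b^\ell$, $\theta_j=\sum_{s=\ell+1}^j\rho_sp_s$, and $V^j=v+M^j-\theta_j$. Then
\begin{equation}\label{eq:rep}
b_i^j=V_i^j\ \text{ for }i\in R_j,\qquad\text{and}\qquad\max(b_i^j,V_i^j)<\rho_j\ \text{ for }i\notin R_j.
\end{equation}
Indeed, a voter of $R_j$ has paid $\rho_s\xi_{ia_s}$ in every round $s\le j$. For another voter $i$, let $s$ be the first round with $i\notin R_s$. Then $V_i^{s-1}=b_i^{s-1}<\rho_s\le\rho_j$, and neither quantity increases later.

\subsection{The budgets after $\ell$ rounds}
Let $Z_i=k-|S_i\cap U|/p$. These variables are independent, with mean $0$ and variance $\nu=qk/p$.

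\begin{lemma}\label{lem:open}
Let $T<n\le k^3$. W.h.p., the first $\ell$ rounds take place, each elects its alternative $a$ at price $1/\av{\xi_a}$, the set $R_\ell$ contains all voters, and the following hold.
\begin{enumerate}
\item[a.] If $n\ge k^{1/40}$, then $\rho_\ell\le2$, and every voter has $|Z_i|\le4\sigma\ln k$ and $|v_i-L-Z_i|\le\sigma$.
\item[b.] If $n<k^{1/40}$, then $|v_i-v_{i'}|>k^{2/5}$ for all $i\ne i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $s_a=\av{\xi_a}$, and let $W$ consist of the $\ell$ true alternatives of highest score, with ties broken by the fixed order. The expected number of true alternatives of score $0$ is $kq^n\le k/\sqrt m=o(L)$. So w.h.p.\ all scores in $W$ are at least $1/n$. Define
\[
v'_i=k-\sum_{a\in W}\frac{\xi_{ia}}{s_a}=L+\sum_{a\in W}\frac{s_a-\xi_{ia}}{s_a}.
\]
The price of an alternative $a$ is never below $1/s_a$. Hence, if $\min_iv'_i\ge\max_{a\in W}1/s_a$, induction shows that the first $\ell$ rounds elect $W$ at the prices $1/s_a$, that $R_\ell$ contains everybody, and that $v=v'$. We verify this condition in both cases. Given the scores, the columns are independent and $\xi_{ia}$ has mean $s_a$.

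\paragraph{Part (a).} W.h.p., $|s_a-p|\le\sqrt{2\ln k/n}$, and hence $s_a\ge1/2$, for all true $a$. We have
\[
v'_i-L-Z_i+\av Z=\sum_{a\in W}\Big(\frac1{s_a}-\frac1p\Big)(s_a-\xi_{ia})-\frac1p\sum_{a\in U\setminus W}(s_a-\xi_{ia}).
\]
The squares of the coefficients sum to $O(k\ln k/n+L)=O(k^{39/40}\ln k)$. By Hoeffding's inequality, w.h.p.\ the right-hand side is at most $\sigma/2$ in absolute value for all $i$. The variance of $\av Z$ is $o(\sigma^2)$, so w.h.p.\ $|\av Z|\le\sigma/2$. Finally, $|Z_i|>4\sqrt{k\ln k}=4\sigma\ln k$ has probability at most $2k^{-8}$. On these events, $v'_i\ge L-5\sigma\ln k\ge2$ for all $i$.

\paragraph{Part (b).} Hoeffding's inequality shows that w.h.p.\ $v'_i\ge L-n\sqrt{k\ln k}\ge n$ for all $i$. Now fix $i\ne i'$, and condition on all other votes and on the sums $\xi_{ia}+\xi_{i'a}$. This fixes the scores and $W$. Except with probability $e^{-\Omega(k)}$, the two voters disagree on $\Omega(k)$ members of $W$. Then $v'_i-v'_{i'}$ is a sum of $\Omega(k)$ numbers $1/s_a\ge1$ with independent uniform signs. It lies in $[-k^{2/5},k^{2/5}]$ with probability $O(k^{-1/10})$, and there are fewer than $k^{1/20}$ pairs.
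\end{proof}

Next we show that the upper tail of $v$ decays exponentially on the scale $\sigma$. Put $\kappa=\lceil\sqrt k/n\rceil$; in the main range $n\ge\sqrt k$, this equals $1$. Let $g(z)=(1+z)^2$ for $z\ge0$ and $g(z)=0$ for $z<0$. The function $g$ is non-decreasing.

\begin{lemma}\label{lem:tail}
Let $k^{1/40}\le n\le k^3$. There are non-random numbers $\bar v$ and $\lambda=\Theta(1)$, and a constant $K_1\ge1$, such that w.h.p.\ the vector $u=(v-\bar v)/\sigma$ satisfies
\begin{align}
\av{g(u+t)}&\le K_1\kappa e^{\lambda t}/\sigma&&\text{for all }t\ge0,\label{eq:up}\\
|\{i:u_i+t\ge0\}|/n&\ge\kappa e^{\lambda t}/(K_1\sigma)&&\text{for all }0\le t\le\sqrt{\ln k}.\label{eq:low}
\end{align}
The constant $K_1$ and the bounds on $\lambda$ depend only on $p$.
\end{lemma}
\begin{proof}
The variable $Z_i$ takes values on a lattice of spacing $1/p$. By the local de Moivre--Laplace theorem \citep[Chapter VII]{F68}, uniformly over the lattice points with $|z|\le4\sigma\ln k$,
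\[
\Pr[Z_i=z]=(1+o(1))\,\varphi(z),\qquad\text{where }\varphi(z)=(2\pi pqk)^{-1/2}e^{-z^2/(2\nu)}.
\]
Define $z_0>0$ by $\varphi(z_0)=\kappa/\sigma^2$. The ratio $\varphi(0)\sigma^2/\kappa$ lies between $k^{1/40-o(1)}$ and $k^{1/2}$. Hence $z_0=\Theta(\sigma\ln k)$ and $z_0\le\sigma\ln k$. With $\lambda=z_0\sigma/\nu=\Theta(1)$, we get
\begin{equation}\label{eq:local}
\varphi(z_0+\sigma z)=\frac\kappa{\sigma^2}\exp\Big(-\lambda z-\frac{pz^2}{2q\ln k}\Big).
\end{equation}
Put $\zeta_i=(Z_i-z_0)/\sigma$ and $\bar v=L+z_0$. By Lemma~\ref{lem:open}a, w.h.p.\ $|u_i-\zeta_i|\le1$ and $|Z_i|\le4\sigma\ln k$ for all $i$.

Let $t\ge0$ be an integer and $\mu_t=\kappa e^{\lambda t}/\sigma$. The lattice of $\zeta_i$ has $\Theta(\sigma)$ points per unit interval. Summing (\ref{eq:local}) shows that $g(\zeta_i+t+1)\mathbf 1[|Z_i|\le4\sigma\ln k]$ has first and second moments $O(\mu_t)$. It also shows that $\mathbf 1[1\le\zeta_i+t\le2]$ has mean $\Theta(\mu_t)$ when $t\le\sqrt{\ln k}$. By Chebyshev's inequality, the averages of these variables over the voters are $O(\mu_t)$ and $\Omega(\mu_t)$, respectively, except with probability $O(1/(n\mu_t))$. These probabilities sum to $O(\sigma/(n\kappa))=O(1/\sqrt{\ln k})$. This proves both bounds for integers $t$. Rounding $t$ changes only the constant.
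\end{proof}

\subsection{The budgets in the last rounds}
The next lemma is the heart of the proof. It says that, when $r$ seats remain, $\Theta(nr/\sigma)$ voters can pay in full, and that their budgets are typically of order $\sigma$.

\begin{lemma}\label{lem:end}
Let $k^{1/40}\le n\le k^3$. There is a constant $K_2=K_2(p)$ such that, for every integer constant $r_1$ that is large enough in terms of $p$ and $\varepsilon$, the following holds with probability at least $1-\varepsilon/2-o(1)$. If $n\ge\sigma\ln k$, or if the restricted run is not undercut, then the run reaches state $k-\kappa r_1$, and every state $j=k-r$ with $\kappa r_1\le r\le\kappa\ln^5k$ satisfies
\begin{equation}\label{eq:end}
|R_j|\le\frac{K_2nr}\sigma,\qquad|\{i:b_i^j\ge\sigma\}|\ge\frac{nr}{K_2\sigma},\qquad\av{(b^j)^2}\le K_2\sigma r.
\end{equation}
\end{lemma}
\begin{proof}
Throughout, $r=k-j$, and implicit constants depend only on $p$. Put $r_0=\kappa\ln^5k<L$ and $\Gamma=8/q>16$. For $r\ge\Gamma$, let $h_j$ be the least number such that $w^j=\min(h_j,b^j)$ has $\av{w^j}=\Gamma$; otherwise let $w^j=0$. We assume the conclusions of Lemma~\ref{lem:fresh} for these vectors, and those of Lemmas~\ref{lem:open} and~\ref{lem:tail}.

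\paragraph{Two further events.} Let $B_j=\{i:|M_i^j|>\sigma\}$. By (\ref{eq:azuma}) and a union bound, w.h.p.\ $B_j$ is empty whenever $r_0<r\le L$. For $\kappa r_1\le r\le r_0$, put $t_r=(2/\lambda)\ln(r/\kappa)$ and require
\begin{equation}\label{eq:bad}
\av{g(u+t_r+|M^j|/\sigma)\,\mathbf 1_{B_j}}\le\kappa/\sigma.
\end{equation}
The vector $u$ is determined by $\mathcal F_{\ell+1}$. When it satisfies (\ref{eq:up}), inequality (\ref{eq:azuma}) bounds the conditional expectation of the left-hand side by
\[
\sum_{y=1}^\infty2e^{-y^2\sqrt r/4}\av{g(u+t_r+y+1)}=O\big(r^2e^{-\sqrt r/4}\big)\cdot\frac\kappa\sigma.
\]
By Markov's inequality and a sum over $r\ge r_1$, imposing (\ref{eq:bad}) for all these $r$ costs at most $\varepsilon/2$ in probability if $r_1$ is large. The rest of the proof is deterministic.

\paragraph{The induction.} We prove for $j=\ell,\dots,k-\kappa r_1$ that round $j+1$ takes place and that $\rho_{j+1}\le h_j\le\bar\rho(r)$. Assume this for all smaller indices. Then (\ref{eq:rep}) holds in state $j$, and $\rho_j\le\sigma$. It suffices to prove
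\begin{equation}\label{eq:goal}
\av{\min(\bar\rho(r),b^j)}\ge\Gamma,
\end{equation}
which says that $h_j\le\bar\rho(r)$. Indeed, by Lemma~\ref{lem:fresh}c some false alternative raises at least $q\Gamma/2>1$ at $h_j$. If the run is not undercut, some unelected true alternative therefore has price at most $h_j$. If instead $n\ge\sigma\ln k$, then $\av{(w^j)^2}\le\sigma\Gamma$ and Lemma~\ref{lem:fresh}a show that every unelected true alternative raises at least $\Gamma/2-\sqrt{2\Gamma}>1$ at $h_j$.

\paragraph{Case 1: $r>r_0$.} Put $D=5\sigma\ln k$. As $B_j$ is empty, every $V_i^j$ is within $D+\sigma$ of $L-\theta_j$. By (\ref{eq:rep}), $b_i^j\ge V_i^j-\sigma$ for all $i$. Averaging gives $L-\theta_j\le r+D+2\sigma$. Using (\ref{eq:rep}) again, all budgets are at most $r+3D$. Therefore
\[
\av{\min(\bar\rho(r),b^j)}\ge r\min\Big(1,\frac{\bar\rho(r)}{r+3D}\Big)\ge\min\Big(r,\ \frac\sigma{2L^{3/4}},\ \frac{r^{1/4}}{30\ln k}\Big).
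\]
Since $r>\ln^5k$, this tends to infinity with $k$, and (\ref{eq:goal}) holds.

\paragraph{Case 2: $r\le r_0$.} Put $x=r/\kappa\in[r_1,\ln^5k]$ and $t=(\bar v-\theta_j)/\sigma$, so that $V^j/\sigma=u+t+M^j/\sigma$. We use the identity $\av{b^j}=r$ to show that $e^{\lambda t}=\Theta(x)$.

Let $2\le s\le\min(t,t_r)$, and note that $t_r\le\sqrt{\ln k}$. By (\ref{eq:low}), a fraction of at least $\kappa e^{\lambda(s-2)}/(K_1\sigma)$ of the voters have $u_i+s-2\ge0$. By (\ref{eq:bad}), at most $n\kappa/\sigma$ of them lie in $B_j$. The others have $V_i^j\ge\sigma\ge\rho_j$, and hence $b_i^j\ge\sigma$ by (\ref{eq:rep}). Thus
\begin{equation}\label{eq:rich}
\frac{|\{i:b_i^j\ge\sigma\}|}n\ge\frac\kappa\sigma\Big(\frac{e^{\lambda(s-2)}}{K_1}-1\Big).
\end{equation}
Let $t^+=2+\ln(3K_1x)/\lambda$. For large $r_1$, we have $2\le t^+\le t_r$. If $t\ge t^+$, then (\ref{eq:rich}) with $s=t^+$ gives $\av{b^j}\ge3r-\kappa>r$, a contradiction. So $t<t^+\le t_r$.

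Put $t'=\max(t,0)$. Applying (\ref{eq:up}) outside $B_j$ and (\ref{eq:bad}) inside $B_j$ gives
\begin{equation}\label{eq:g}
\av{g(V^j/\sigma)}\le\big(K_1e^{\lambda(t'+1)}+1\big)\kappa/\sigma.
\end{equation}
A voter in $R_j$ has $g(V_i^j/\sigma)=(1+b_i^j/\sigma)^2$, which is at least each of $1$, $b_i^j/\sigma$, and $(b_i^j/\sigma)^2$. A voter outside $R_j$ has $b_i^j\le b_i^{j-1}<\rho_j\le h_{j-1}$. So the voters outside $R_j$ contribute at most $\Gamma$ to $\av{b^j}$ and at most $\sigma\Gamma$ to $\av{(b^j)^2}$. Now (\ref{eq:g}) yields $r-\Gamma\le\kappa(K_1e^{\lambda(t'+1)}+1)$. For large $r_1$, this forces $t=t'\ge2$ and $e^{\lambda t}=\Omega(x)$.

We conclude that $e^{\lambda t}=\Theta(x)$. The right-hand side of (\ref{eq:g}) is then $O(r/\sigma)$, which proves the first and third bounds in (\ref{eq:end}). For large $r_1$, inequality (\ref{eq:rich}) with $s=t$ proves the second. The second bound gives $\av{\min(\bar\rho(r),b^j)}\ge r^{1/4}/K_2$, and this is at least $\Gamma$ for large $r_1$. So (\ref{eq:goal}) holds.
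\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix a constant $r_1\ge2K_2$ for which Lemma~\ref{lem:end} holds. Apart from the event of that lemma, all events assumed below hold w.h.p.

\paragraph{Part (a).} Let $n\ge\beta\sigma\ln m$ with $\beta\ge1$. Then $n\ge\sigma\ln k$ and $\kappa=1$. In a state $j=k-r$ with $r\ge1$, let $h$ be the least number such that $w=\min(h,b^j)$ has $\av w=\min(2,r)$. We claim that, for large $\beta$,
\begin{equation}\label{eq:err}
\sqrt{2\av{w^2}\ln m/n}<\gamma.
\end{equation}
If $n>k^3$, this follows from $\av{w^2}\le2k$ and $\ln m\le k$. Otherwise, apply (\ref{eq:end}) in state $k-r_1$, and recall that budgets never increase. For $r\ge r_1$, we get $\av{\min(\sigma,b^j)}\ge r_1/K_2\ge2$, so $h\le\sigma$ and $\av{w^2}\le2\sigma$. For $r<r_1$, we get $\av{w^2}\le\av{(b^{k-r_1})^2}\le K_2r_1\sigma$. Both bounds imply (\ref{eq:err}).

Apply Lemma~\ref{lem:fresh} to these vectors. When $r\ge2$, each unelected true alternative raises more than $2p-\gamma=1$ at $h$, and each false one raises less than $2q+\gamma=1$. When $r=1$, we have $w=b^j$, and no false alternative ever raises more than $q+\gamma<1$. So the rounds of MES elect only true alternatives. As in the proof of Theorem~\ref{thm:pav}, all true scores exceed all false scores, so the completion returns $U$.

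\paragraph{Part (b).} Let $n\le\alpha\sigma\ln m$ with $\alpha\le1$; in particular, $n\le k^3$. Call a voter \emph{solvent} if her budget is positive, and let $N_j$ be the number of solvent voters in state $j$. We may assume that the restricted run is not undercut, since otherwise we are done. We show that it reaches a non-random state $j_*=k-r_*$ with $r_*\ge1$ and $N_{j_*}\le T$. For $n\le T$, take $j_*=0$. Steps 1 and 2 treat $n>T$.

\emph{Step 1: few voters can pay in full.} Put $\delta=2K_2r_1\alpha$. We choose $r_*$ so that state $j_*$ is reached and
\begin{equation}\label{eq:few}
|R_{j_*-y}|\le\delta(1+y)\ln m\qquad\text{for all integers }0\le y\le\ln^2k.
\end{equation}
If $n\ge k^{1/40}$, take $r_*=\kappa r_1$. Since $n\kappa/\sigma\le\sqrt{\ln k}+n/\sigma\le2\alpha\ln m$, Lemma~\ref{lem:end} gives (\ref{eq:few}).

If $n<k^{1/40}$, take $r_*=\lceil2/q\rceil$. By Lemma~\ref{lem:fresh}c with $w^j=b^j$, some false alternative has a finite price while at least $r_*$ seats remain. As the run is not undercut, it reaches state $j_*$. All its rounds after round $\ell$ are cheap, because prices are at most $n\le\bar\rho(L)$. Azuma's inequality with increments bounded by $n$ shows that w.h.p.\ $|M_i^j|\le k^{1/3}$ for all $i$ and $j$. Let $j\ge\ell$. By (\ref{eq:rep}) and Lemma~\ref{lem:open}b, if $R_j$ contains two voters, one of them has budget at least $k^{2/5}/2$. Then $k-j\ge k^{2/5}/(2n)>k^{3/8}/2$. So each set in (\ref{eq:few}) has at most one member.

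\emph{Step 2: the other voters run out of money.} Let $P_j$ be the set of solvent voters outside $R_j$ in state $j$. A member of $P_j$ who approves $a_{j+1}$ spends all she has. By Lemma~\ref{lem:fresh}a for the indicator vector of $P_j$, the number of members who do not approve $a_{j+1}$ is at most
\[
q|P_j|+\sqrt{2|P_j|\ln k}\le|P_j|/2+(\ln k)/\gamma.
\]
Hence $N_{j+1}\le|R_j|+N_j/2+(\ln k)/\gamma$.

Let $\tau=1/(3\ln(1/q))<1/2$, so that $T\ge\tau\ln m$, and let $y_0=\lceil10/(\gamma\tau)\rceil$. Choose $\alpha$ so small that $\delta(2y_0+6)\le\tau/2$. Iterating the recurrence from state $j_*-\lfloor\ln^2k\rfloor$ and using (\ref{eq:few}), we obtain
\begin{equation}\label{eq:N}
N_{j_*-y_0}\le n2^{y_0-\lfloor\ln^2k\rfloor}+\delta(2y_0+6)\ln m+\frac{2\ln k}\gamma\le\frac{4\ln m}\gamma.
\end{equation}

Suppose that $N_{j_*}>T$, and consider a round $s$ with $j_*-y_0<s\le j_*$. By Lemma~\ref{lem:fresh}d, a false alternative is approved by the $T$ voters with the largest budgets in state $s-1$. These voters are all solvent. If $a_s$ had fewer than $T$ solvent supporters, this false alternative would raise strictly more than $a_s$ at $\rho_s$, and the run would be undercut. So $a_s$ has at least $T$ solvent supporters. By (\ref{eq:few}), at most $T/2$ of them lie in $R_s$, and the others spend all they have. Over these $y_0$ rounds, at least $y_0T/2\ge5\ln m/\gamma$ voters cease to be solvent. This contradicts (\ref{eq:N}), so $N_{j_*}\le T$.

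\emph{Step 3: a false alternative is elected.} By Lemma~\ref{lem:fresh}d, in state $j_*$ some false alternative $c$ is approved by all solvent voters. Its price is finite because $r_*\ge1$, and no price is lower. If $U$ comes last in the tie-breaking order, MES elects a false alternative in round $j_*+1$ at the latest.

Finally, let $n\ge\sqrt k$, and let $U$ be arbitrary. The alternative $c$ is strictly cheaper than every alternative that some solvent voter does not approve. It thus suffices to rule out that an unelected true alternative is approved by all solvent voters. If $n\le T$, then $r_*=k$ and $N_{j_*}\ge N:=\sqrt k$. Otherwise $r_*=r_1$, and (\ref{eq:end}) gives $N_{j_*}\ge N:=\sqrt{\ln k}/K_2$. In both cases, $r_*p^N=o(1)$.

Fix a true $a$, and condition on the other true columns. Suppose that the run on $U\setminus\{a\}$ reaches state $j_*$ with a set $H$ of at least $N$ solvent voters. The event that the restricted run does not elect $a$ in its first $j_*$ rounds is decreasing in $\xi_a$. The event that all of $H$ approve $a$ is increasing and has probability at most $p^N$. By Harris's inequality, both occur with at most $p^N$ times the probability of the first. Now sum over $a$, and recall that $r_*$ true alternatives are unelected in state $j_*$. The probability that this state is reached with at least $N$ solvent voters, all of whom approve the same unelected true alternative, is at most $r_*p^N=o(1)$. So the run is undercut with probability at least $1-\varepsilon$. \qed

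\section{Discussion and open problems}\label{sec:open}
Accuracy in the limit can hide a polynomial gap between two standard proportional rules, even under independent errors. Like the criterion of \citet{CKKK20}, our bound concerns exact recovery. The mistakes of MES are few. For $C\ln m\le n\le k^3$ with a large constant $C$, the separation of the scores and Lemma~\ref{lem:open} show that w.h.p.\ its first $k-\lceil k^{3/5}\rceil$ choices are true. It would be interesting to determine the number of wrong seats as a function of $n$.

The lower bound applies to every completion that keeps the alternatives already elected. It does not cover variants that restart MES with larger budgets, and their sample complexity is open. So is that of Phragm\'en's sequential rule, in which a voter's savings return to zero whenever she helps to elect an alternative. Finally, we do not know whether the transition in Theorem~\ref{thm:main} occurs at a single constant multiple of $\sqrt{k/\ln k}\,\ln m$.

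\end{document}
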